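# The approximation ratio of feature-to-feature registration in parametric dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi and Frossard register two images, each made of $K$ atoms of a parametric dictionary, by trying the transformations that map an atom of one onto an atom of the other. We ask by what factor the resulting distance can exceed the optimal one, and which generating function makes this factor smallest. Among generating functions with $L^2$ Hölder regularity $s\in(0,1)$, the best factor is of order $K^{s/2}$ for translations. It becomes $K^{(1+s)/2}$, up to a logarithmic factor, as soon as rotations or dilations are allowed. Noncommutativity therefore costs about $\sqrt K$, even when the transformation inconsistency is bounded. Smooth atoms have no finite factor, translated ellipses have a factor of order $K^{1/4}$, and no compactly supported planar atom has a factor independent of $K$. We also obtain the optimal growth of the robust linear independence constant, up to the same logarithm.

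## 1 Introduction

A sparse representation turns image registration into a finite search. If two images are sums of $K$ transformed copies of a generating function, each pair of features suggests a global transformation, and one can keep the best suggestion. Fawzi and Frossard [1] introduced this algorithm. They bounded its additive error using two properties of the dictionary, *robust linear independence* (RLI) and *transformation inconsistency*. They present the bound as mainly qualitative, since these properties are hard to compute. Their one RLI estimate for an infinite dictionary concerns box functions on the line and is exponential in $K$.

We study the *approximation ratio* $R_K$ of this algorithm, which is the worst quotient of the distance it returns by the optimal distance. We prove lower bounds for every generating function, and we give generating functions that attain them. The smallest possible growth of $R_K$ is as follows.

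| $L^2$ modulus of continuity of the atom | Translations | With rotations, dilations or both |
|---|---|---|
| $O(h^s)$, $0<s<1$ | $K^{s/2}$ | $K^{(1+s)/2}$, within a factor $\log^{2s}K$ |
| $O(h)$ | infinite for $K\ge2$ | infinite for $K\ge 2$ |

Earlier guarantees for registration by matching features fall into two classes. The first concerns point sets. Pinning a few points of one set to points of the other gives a constant ratio for the Hausdorff distance [2], the earth mover's distance [3] and nearest-neighbour costs [4]. We show that the analogue for single features and the $L^2$ distance fails in the plane, whatever the atom.

The second class concerns $L^2$ and kernel distances. Joshi et al. [5] search a grid around point-to-point alignments and obtain an additive guarantee, as does [1]. We know of no published determination of the ratio of the algorithm of [1] for a planar dictionary.

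Several tools come from other subjects. Stratified sampling, averaging over lattices and the positivity argument of Appendix B are classical in discrepancy theory and harmonic analysis [6, 7]. The convolution identity behind our noncommutative lower bound is the cross-relation of blind channel identification [8]. Lemma 4 uses the chaos inequality of Krahmer, Mendelson and Rauhut [9] and follows their entropy argument, which has also been applied to orbits of finite groups [10]. Those works prove restricted isometry. Our dictionaries have coherence one, so restricted isometry fails, and only atoms of opposite signs can be assumed apart.

Section 2 defines the problem. Section 3 states and discusses the results, and Section 4 works out examples. The longer proofs are in the appendices.

## 2 Registration of sparse images

### 2.1 Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$. A similarity $\gamma=(b,u)$, $u\neq0$, acts on points by $\gamma x=ux+b$. It acts on images by the unitary operator
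$$U(\gamma)f=f_\gamma=|u|^{-1}f\circ\gamma^{-1}.$$
We call $u$ the linear part. We write $T_b=U(b,1)$ and $|\gamma-\gamma'|=|b-b'|+|u-u'|$.

The group $\mathcal T$ is one of the four considered in [1]. One is the translation group $\mathbb R^2$ ($u=1$). The other three are *noncommutative*: $SE(2)$ ($|u|=1$), translations with dilations ($u>0$), and $SIM(2)$.

A *generating function* is a nonnegative $\phi\in L^2(\mathbb R^2)$ of norm one, supported in the unit disc, whose stabilizer $\mathcal S_\phi=\{\sigma\in\mathcal T:\phi_\sigma=\phi\}$ is finite. Fix $B\ge2$ and set
$$\Gamma_B=\{(b,u):|b|\le B,\ B^{-1}\le|u|\le B\},\qquad \mathcal T_d=\mathcal T\cap\Gamma_B,\qquad \mathcal D=\{\phi_\gamma:\gamma\in\mathcal T_d\}.$$

The $L^2$ norm is $\|\cdot\|$. We write $\hat f(\xi)=\int f(x)e^{-\mathrm ix\cdot\xi}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Positive constants $C,\kappa$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\phi$, $s$, $\mathcal T$ and $B$. They never depend on the sparsity or on the patterns. We fix a smooth even function $\theta\ge0$ of integral one, supported in $\{|x|<1/2\}$, and put $\theta_h=h^{-2}\theta(\cdot/h)$.

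The modulus of continuity
$$\omega(h)=\sup_{|t|\le h}\|T_t\phi-\phi\|$$
is nondecreasing and subadditive, and it tends to zero with $h$. We say that $\phi$ has *regularity $s$* if $\omega(h)\lesssim h^s$.

For a fixed nonzero $F\in L^2$ of compact support, $O(1+1/|t|)$ successive translations by $t$ move the support off itself. The triangle inequality then gives
$$\|T_tF-F\|\gtrsim\min(|t|,1).\tag{1}$$
In particular $\omega(h)\gtrsim h$ for $h\le1$.

### 2.2 Problem formulation

Consider two patterns
$$p=\sum_i c_i\phi_{\gamma_i},\qquad q=\sum_j d_j\phi_{\delta_j},$$
each with positive coefficients and at most $K$ atoms of $\mathcal D$. The algorithm of [1], in the form that allows symmetries, searches the set of *candidates*
$$\mathcal T_a^{p,q}=\{\delta_j\sigma\gamma_i^{-1}:\ \text{all } i,j,\ \sigma\in\mathcal S_\phi\}.$$
The optimal distance and the returned distance are
$$d(p,q)=\inf_{\eta\in\mathcal T}\|U(\eta)p-q\|,\qquad d_a(p,q)=\min_{\eta\in\mathcal T_a^{p,q}}\|U(\eta)p-q\|.$$

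**Definition 1.** The approximation ratio $R_K$ is the least $R$ such that $d_a(p,q)\le R\,d(p,q)$ for all such patterns. If there is none, $R_K=\infty$.

Our upper bounds pass to every discretization of $\mathcal T_d$. They do not need the assumption of [1] that the optimally aligned atoms remain in the dictionary. By continuity, the lower bounds for a given $K$ pass to all sufficiently fine discretizations.

We recall the two properties from [1]. The dictionary is $(n,\epsilon,\alpha)$-RLI if
$$\Big\|\sum_{i=1}^na_i\phi_{\gamma_i}\Big\|<\epsilon\|a\|_2\ \Longrightarrow\ \|\operatorname{sgn}(a_i)\phi_{\gamma_i}+\operatorname{sgn}(a_j)\phi_{\gamma_j}\|\le\alpha\ \text{ for some } i,j \text{ with } a_ia_j\ne0.$$
Its transformation inconsistency is
$$\rho=\sup_{\gamma,\gamma'\in\mathcal T_d}\ \sup_{\eta\in\mathcal T\setminus\{\mathbb I\}}\frac{\|U(\eta)\phi_{\gamma'}-\phi_{\gamma'}\|}{\|U(\eta)\phi_\gamma-\phi_\gamma\|}.$$

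## 3 Theoretical analysis

### 3.1 Analysis framework

We first explain why the interesting range of regularity is $s<1$. Regularity one is equivalent to $\phi\in H^1$.

**Proposition 1.** If $\phi\in H^1$, then $R_K=\infty$ for all $K\ge2$ and all four groups.

*Proof.* Take $p=\phi$ and $q=\frac12(T_h\phi+T_{-h}\phi)$ with $h>0$ small. Differentiability in $L^2$ gives $d(p,q)\le\|p-q\|=o(h)$. Each candidate sends $p$ to $T_{\pm h}\phi$, so
$$d_a(p,q)=\tfrac12\|T_h\phi-T_{-h}\phi\|=h\|\partial_1\phi\|+o(h).$$
Since $\phi$ is a nonzero element of $L^2$, we have $\partial_1\phi\neq0$. ∎

Compact support was not used, so the proposition covers the Gaussian atoms of [1].

For rough atoms, we measure how close a signed combination comes to containing a cancelling pair.

**Definition 2.** The *gap* of $\sum a_i\phi_{\gamma_i}$ is the minimum of $1$ and all the distances $|\gamma_i-\gamma_j|$ with $a_ia_j<0$.

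**Lemma 1.** Let $\phi$ have regularity $s\in(0,1)$.

(a) On every compact set of similarities, $\|\phi_\gamma-\phi_{\gamma'}\|\lesssim|\gamma-\gamma'|^s$.

(b) Suppose that every combination of $n$ atoms of $\mathcal D$ has norm at least $\lambda h^s\|a\|_2$, where $h$ is its gap. Then $\mathcal D$ is $(n,\epsilon,C\epsilon/\lambda)$-RLI for all $\epsilon>0$.

*Proof.* (a) We may assume that $h=|\gamma-\gamma'|$ is small. Put $\tilde\phi=\theta_h*\phi$. Then $\|\phi-\tilde\phi\|\le\omega(h)$, and $\|\nabla\tilde\phi\|\lesssim\omega(h)/h$ because $\int\nabla\theta=0$. As $\tilde\phi$ has bounded support, the derivative of $\gamma\mapsto U(\gamma)\tilde\phi$ has norm $O(\|\tilde\phi\|+\|\nabla\tilde\phi\|)$ on compact sets. Hence $\|\phi_\gamma-\phi_{\gamma'}\|\lesssim h+\omega(h)\lesssim h^s$.

(b) A norm below $\epsilon\|a\|_2$ forces $h^s<\epsilon/\lambda$. If $h<1$, apply (a) to a pair that realizes the gap. If $h=1$, then $\epsilon/\lambda>1$, and the conclusion is trivial for $C\ge2$. ∎

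### 3.2 Lower bounds for arbitrary generating functions

**Theorem 1.** Let $\phi$ be any generating function.

(a) If $\mathcal T=\mathbb R^2$, then
$$R_K\gtrsim\frac1{\omega(K^{-1/2})}.$$

(b) If $\mathcal T$ is noncommutative, then
$$R_K\gtrsim\frac{\sqrt K}{\omega(K^{-1/2})}.$$
Moreover, there is $\alpha_0>0$, independent of $K$, such that $\mathcal D$ is not $(2K,C\omega(K^{-1/2}),\alpha)$-RLI for any $\alpha<\alpha_0$.

Thus $R_K\to\infty$ for every generating function. With regularity $s$, the two bounds become $K^{s/2}$ and $K^{(1+s)/2}$.

The proof is in Appendix A. For translations, we sample one smooth image on two interlaced lattices, so that every candidate is wrong by at least half a lattice step.

In the noncommutative case, every candidate can be wrong by an amount independent of $K$. Let $\phi'$ be a rotated or dilated copy of $\phi$, and let $g\ge0$. Then
$$\phi*(\phi'*g)=\phi'*(\phi*g).\tag{2}$$
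The same image is thus a positive superposition of translates of $\phi$ and a positive superposition of translates of $\phi'$. After we discretize both sides, every pair of features suggests a rotation or dilation that did not take place.

### 3.3 Registration performance with translations

A measurable set $E\subset\mathbb R^2$ is *thick* if, for some $\ell$, its area in the discs of radius $\ell$ has a positive lower bound.

**Theorem 2.** Let $\mathcal T=\mathbb R^2$ and $0<s<1$. Suppose that
$$|\hat\phi(\xi)|\lesssim\langle\xi\rangle^{-1-s}\ \text{ everywhere},\qquad|\hat\phi(\xi)|\gtrsim\langle\xi\rangle^{-1-s}\ \text{ on a thick set}.\tag{3}$$
Then $\phi$ has regularity $s$ and
$$R_K\asymp K^{s/2}.$$
Moreover, $\mathcal D$ is $(n,\epsilon,C\epsilon)$-RLI for all $n$ and $\epsilon$, with $C$ independent of $n$.

The proof is in Appendix B, and Example 3 gives such functions for every $s$. Inserting this RLI estimate into [1, Theorem 1] would give only $O(\sqrt K)$. That argument adds up the displacements of the individual atoms, whereas the sharp bound uses the cancellation between them.

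### 3.4 Registration performance with rotations and dilations

Our main upper bound shows that the obstruction (2) is essentially the only unavoidable one.

**Theorem 3.** For every $s\in(0,1)$ there is a continuous generating function $\phi$, with regularity $s$ and trivial stabilizer, such that for all three noncommutative groups, every $B\ge 2$ and all $K\ge2$,
$$K^{(1+s)/2}\lesssim R_K\lesssim K^{(1+s)/2}\log^{2s}K.$$
Its dictionary has $\rho<\infty$ and is $(n,\epsilon,C\epsilon\,n^{s/2}\log^{2s}n)$-RLI for all $n\ge2$ and $\epsilon>0$.

By Theorem 1(b), the factor $n^{s/2}$ cannot be reduced for any generating function of regularity $s$. Noncommutativity therefore affects RLI as well as $\rho$. It also follows that the error bound of [1] has the correct power of $K$ for this dictionary.

The generating function is a fractional integral of white noise, raised by a smooth bump to make it nonnegative. Its fine texture identifies position, orientation and scale. Fractional differentiation commutes with similarities up to positive factors, so it turns a combination of atoms into a combination of copies of the noise with the same signs. Two separated similarities nearly agree only on a small set, which limits the cancellation between these copies. Appendix C makes this estimate uniform over all patterns and all $K$, for a single realization of the noise.

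## 4 Illustrative examples

The first example shows that Theorem 1(a) has no analogue on the line.

**Example 1 (Boxes on the line).** For the translates of $\mathbf 1_{[0,1]}$ studied in [1], the algorithm is exact. If the atoms are at $x_i$ and $y_j$, then
$$\langle T_tp,q\rangle=\sum_{i,j}c_id_j\,(1-|t+x_i-y_j|)_+.$$
This function is convex between consecutive candidates and monotone beyond the extreme ones. Its maximum is therefore attained at a candidate.

The second example shows that roughness alone does not give a finite ratio.

**Example 2 (Squares).** Let $\phi$ be the indicator of the centred unit square, and let $\mathcal T=\mathbb R^2$. For small $h$, take
$$p=\phi+T_{(h,h)}\phi,\qquad q=T_{(h,0)}\phi+T_{(0,h)}\phi.$$
The difference $p-q$ is the tensor square of a difference of two boxes, so $\|p-q\|=2h$. Each candidate cancels one pair of atoms and leaves two squares offset by $2h$ along an axis. Hence $d_a(p,q)=2\sqrt h$, and $R_2=\infty$.

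**Example 3 (Ellipses).** The Fourier transform of $(1-|x|^2)_+^{s-1/2}$ is a multiple of $|\xi|^{-s-1/2}J_{s+1/2}(|\xi|)$. The asymptotic formula
$$J_\nu(r)=\sqrt{2/(\pi r)}\,\big(\cos(r-\nu\pi/2-\pi/4)+O(1/r)\big)$$
shows that (3) holds. Condition (3) is preserved by invertible linear changes of variable. Taking $s=1/2$, we find that the translates of any ellipse have $R_K\asymp K^{1/4}$.

Ellipses also give explicit dictionaries with a polynomial ratio for the other groups, although here our exponents do not match.

**Proposition 2.** Let $\mathcal T$ be noncommutative, and let the generating function be the normalized indicator of an ellipse (not a disc, if $\mathcal T$ contains rotations). Then $K^{3/4}\lesssim R_K\lesssim K^3$.

The proof is in Appendix D.

## 5 Conclusions

The best approximation ratio of feature-to-feature registration has exponent $s/2$ for translations and $(1+s)/2$ with rotations or dilations. Smoother atoms thus have worse optimal guarantees, and bounded transformation inconsistency does not remove the cost of noncommutativity.

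These are worst-case results over sparse decompositions. They do not cover the gradient refinement used in the experiments of [1], or the behaviour of a particular pursuit algorithm. We have not determined whether the logarithm in Theorem 3 is necessary, nor the exact exponent in Proposition 2.

## Appendix A. Proof of Theorem 1

Since $R_K\ge1$, it suffices to prove the ratio bounds for large $K$. In both parts, $g$ is a smooth probability density supported in the unit disc.

### A.1 Translations

Put $F=\phi*g$, and let $N\ge1$ and $N\le|z|\le2N$. Consider the square lattice $L=(2\pi z/|z|^2)\,\mathbb Z[\mathrm i]$, of side $h=2\pi/|z|$. Let $v$ be half of one of its shortest vectors, and define
$$p=h^2\sum_{x\in L}g(x)T_x\phi,\qquad q=h^2\sum_{x\in L+v}g(x)T_x\phi.$$
These patterns have $O(N^2)$ nonzero terms. We choose $N\asymp\sqrt K$ so that each has at most $K$.

By Poisson summation, both $|\hat p-\hat F|$ and $|\hat q-\hat F|$ are at most
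$$|\hat\phi(\xi)|\sum_{k\in\mathbb Z[\mathrm i]\setminus\{0\}}|\hat g(\xi-zk)|.$$
The sum is bounded uniformly in $\xi$ and $z$. Hence
$$\|p-F\|^2+\|q-F\|^2\lesssim\sum_{k\ne0}w(zk),\qquad w(\zeta)=\int|\hat\phi(\xi)|^2|\hat g(\xi-\zeta)|\,d\xi.$$
The average of this sum over the annulus $N\le|z|\le2N$ is
$$\frac1{3\pi N^2}\sum_{k\neq0}\frac1{|k|^2}\int_{N|k|\le|\zeta|\le2N|k|}w\ \lesssim\ \frac1{N^2}\int_{|\zeta|\ge N}w,$$
because the sum of $|k|^{-2}$ over a dyadic annulus is bounded. Furthermore,
$$\int_{|\zeta|\ge N}w\lesssim\int_{|\xi|\ge N/2}|\hat\phi|^2+\int_{|\xi|\ge N/2}|\hat g|\lesssim\omega(1/N)^2.$$
For the first term, average Plancherel's formula for $\|T_t\phi-\phi\|^2$ over $|t|=1/N$. The resulting multiplier $2-2J_0(|\xi|/N)$ is bounded below on $|\xi|\ge N/2$. The second term is $O(N^{-2})$, and $\omega(1/N)\gtrsim1/N$.

Some $z$ therefore gives
$$d(p,q)\le\|p-F\|+\|q-F\|\le CN^{-1}\omega(1/N).$$
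Every candidate $t$ lies in $L+v$, so $|t|\ge h/2$. By (1),
$$d_a(p,q)\ge\kappa N^{-1}-CN^{-1}\omega(1/N)\gtrsim N^{-1}$$
for large $N$. This proves (a).

### A.2 Noncommutative groups

Let $\Sigma$ be the finite group of linear parts of $\mathcal S_\phi$. Choose $(0,u_0)\in\mathcal T$ with $1/2\le|u_0|\le1$ and $u_0\notin\Sigma$. Put
$$\phi'=U(0,u_0)\phi,\qquad F=\phi*\phi'*g.$$

We first choose $g$ so that $F$ has no symmetry. For a complex random variable $Z$ with density proportional to $f$, put $m_k(f)=\mathbb E(Z-\mathbb EZ)^k$. For $k=2,3$, these moments add under convolution. Start from a density $g$ with $m_2(g)m_3(g)\ne0$, such as a radial smoothing of a skewed law on the real axis. Shrinking $g$ by a factor $\lambda$ multiplies $m_k(g)$ by $\lambda^k$. For all but finitely many $\lambda\in(0,1)$, we thus have $m_2(F)m_3(F)\neq0$.

Suppose now that $U(b,u)F=F$. Integration gives $|u|=1$, so $uZ+b$ has the same law as $Z$. Comparing moments gives $u^2=u^3=1$, hence $u=1$.

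The finite set $u_0\Sigma$ does not contain $1$. For fixed $u$, the function $b\mapsto\|U(b,u)F-F\|$ is continuous and equals $\sqrt2\|F\|$ for large $|b|$. Therefore
$$\kappa_0=\min_{u\in u_0\Sigma}\ \inf_b\|U(b,u)F-F\|>0.$$

We next discretize (2). We have $F=\int w(x)T_x\phi\,dx$, where $w=\phi'*g$ is bounded, nonnegative and supported in $|x|\le2$. Divide $[-2,2]^2$ into $\lfloor\sqrt K\rfloor^2$ equal cells $Q$, of masses $c_Q=\int_Qw\lesssim1/K$. In each cell of positive mass, independently draw $X_Q$ with density $w\mathbf 1_Q/c_Q$. The pattern $p=\sum c_QT_{X_Q}\phi$ has mean $F$, and
$$\mathbb E\|p-F\|^2\le\sum_Qc_Q^2\,\omega(\operatorname{diam}Q)^2\lesssim K^{-1}\omega(K^{-1/2})^2.$$
Exchanging $\phi$ and $\phi'$ gives a pattern $q$ made of translates of $\phi'$, with the same bound. We fix realizations such that
$$d(p,q)\le\|p-q\|\le\|p-F\|+\|q-F\|\lesssim K^{-1/2}\omega(K^{-1/2}).\tag{4}$$
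Every candidate has its linear part in $u_0\Sigma$. Hence, for large $K$,
$$d_a(p,q)\ge\kappa_0-\|p-F\|-\|q-F\|\ge\kappa_0/2.$$
This proves the ratio bound.

Finally, the coefficient vector $a$ of $p-q$ has a fixed positive $\ell_1$ norm, so $\|a\|_2\gtrsim K^{-1/2}$. By (4), $\|p-q\|<C\omega(K^{-1/2})\|a\|_2$. Atoms of opposite signs are at distance at least $\alpha_0=\inf_b\|T_b\phi'-\phi\|$, and $0<\alpha_0\le\sqrt2$ because $u_0\notin\Sigma$. The sum of two atoms of equal sign has norm at least $\sqrt2$. So RLI fails for $\alpha<\alpha_0$. ∎

## Appendix B. Proof of Theorem 2

By (3),
$$\omega(h)^2\lesssim\int\min(1,h^2|\xi|^2)|\xi|^{-2-2s}d\xi\lesssim h^{2s}.$$
Theorem 1 then gives the lower bound on $R_K$.

**An equivalent norm.** We use the Logvinenko–Sereda theorem [11]: if $E$ is thick, then $\int|\hat f|^2\le C\int_E|\hat f|^2$ for all $f\in L^2$ supported in a given disc, where $C$ depends only on $E$ and the disc.

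Let $\beta$ be the product of $\theta*\theta$ and the inverse Fourier transform of $\langle\xi\rangle^{-1-s}$. It is a compactly supported $L^2$ function. Its transform is the convolution of $\langle\xi\rangle^{-1-s}$ with a nonzero, nonnegative Schwartz function, so $\hat\beta\asymp\langle\xi\rangle^{-1-s}$. For a finite signed measure $\lambda$ supported in a fixed disc, we apply the theorem to $\beta*\lambda$ and use (3). This gives
$$\|\phi*\lambda\|^2\asymp\int|\hat\lambda(\xi)|^2\langle\xi\rangle^{-2-2s}d\xi.\tag{5}$$

**Robust linear independence.** Let $\mu,\nu$ be finitely supported nonnegative measures in that disc, with supports at distance at least $h\in(0,1]$. The functions $\theta_h*\mu$ and $\theta_h*\nu$ have disjoint supports. Since $|\hat\theta(h\xi)|\lesssim h^{-1-s}\langle\xi\rangle^{-1-s}$, (5) yields
$$\|\theta_h*\mu\|^2+\|\theta_h*\nu\|^2=\|\theta_h*(\mu-\nu)\|^2\lesssim h^{-2-2s}\|\phi*(\mu-\nu)\|^2.\tag{6}$$
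If $\mu$ has masses $c_i$, dropping nonnegative cross terms gives
$$\|\theta_h*\mu\|\ge\|\theta\|\,h^{-1}\|c\|_2.\tag{7}$$
The same holds for $\nu$. A combination with gap $h$ therefore has norm $\gtrsim h^s\|a\|_2$, and Lemma 1(b) gives the RLI statement.

**The ratio.** Fix a translation $t$. We show that $d_a(p,q)\lesssim K^{s/2}\|T_tp-q\|$.

If $|t|>2B+2$, the supports of $T_tp$ and $q$ are disjoint. Then $\|T_tp-q\|^2=\|p\|^2+\|q\|^2\ge d_a(p,q)^2$, by nonnegativity.

Otherwise, write $T_tp=\phi*\mu$ and $q=\phi*\nu$, and let $h$ be the gap of their difference. If $h=0$, then $t$ is a candidate. If $h>0$, there is a candidate $t+t'$ with $|t'|\lesssim h$.

Put $S=\|\theta_h*\mu\|$. We need two bounds on $\hat\mu$. First, by (7),
$$|\hat\mu(\xi)|^2\le\|c\|_1^2\le K\|c\|_2^2\lesssim Kh^2S^2.\tag{8}$$
Second, positivity gives $|(e^{\mathrm i\zeta\cdot x}\theta_h)*\mu|\le\theta_h*\mu$ for every $\zeta$, and $\hat\theta\ge\cos(1/2)$ on the unit disc. By Plancherel's formula,
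$$\int_{|\xi-\zeta|\le1/h}|\hat\mu(\xi)|^2d\xi\lesssim S^2\quad\text{for every }\zeta.\tag{9}$$

By (3),
$$\|T_{t+t'}p-T_tp\|^2\lesssim\int\min(1,h^2|\xi|^2)\,|\xi|^{-2-2s}|\hat\mu(\xi)|^2d\xi.$$
Put $r=1/(h\sqrt K)$ and split the integral into three parts.

- On $|\xi|\le r$, (8) gives the bound $CKh^4r^{2-2s}S^2=CK^sh^{2+2s}S^2$.
- On $r<|\xi|\le1/h$, (9) gives the bound $Ch^2r^{-2s}S^2=CK^sh^{2+2s}S^2$.
- On $|\xi|>1/h$, apply (9) to the squares of side $1/h$ centred at $k/h$, $k\in\mathbb Z^2\setminus\{0\}$. This gives $Ch^{2+2s}S^2\sum_{k\ne0}|k|^{-2-2s}\lesssim h^{2+2s}S^2$.

By (6), the total is $O(K^s\|T_tp-q\|^2)$. The triangle inequality and the infimum over $t$ finish the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 The generating function

Let $\Omega=\{|x|<1/4\}$, and let $(e_l)$ be a real orthonormal basis of $H=L^2(\Omega)$. White noise on $\Omega$ is $W=\sum_lw_le_l$, with independent standard Gaussian coefficients $w_l$. Parseval's identity gives
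$$\sum_l|\hat e_l(\xi)|^2=|\Omega|.\tag{10}$$
Hence $\sum\|e_l\|_{H^{-2}}^2<\infty$, and the series converges almost surely in $H^{-2}(\mathbb R^2)$.

Let $G(x)=\chi(x)|x|^{s-1}$, where $\chi\in C_c^\infty(\Omega)$ is real and equals $1$ near the origin. Away from the origin, the Fourier transform of $|x|^{s-1}$ is $\kappa_s|\xi|^{-1-s}$, with $\kappa_s>0$. That of $(1-\chi)|x|^{s-1}$ is $O(|\xi|^{-4})$, since the fourth derivatives of this function are integrable. As $\hat G$ is also bounded,
$$|\hat G(\xi)|\lesssim\langle\xi\rangle^{-1-s},\qquad|\xi|^{1+s}\hat G(\xi)=\kappa_s+O(\langle\xi\rangle^{-2}).\tag{11}$$

The Gaussian field $\psi=G*W$ is supported in $|x|\le1/2$. It satisfies
$$\mathbb E|\psi(x)-\psi(y)|^2\le\|T_{x-y}G-G\|^2\lesssim|x-y|^{2s},$$
so it has a continuous version by Kolmogorov's criterion. Let $\chi_1\ge0$ be smooth, supported in the unit disc and equal to $1$ on $|x|\le1/2$. We define
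$$\phi=\frac{\psi+(1+\|\psi\|_\infty)\chi_1}{\|\psi+(1+\|\psi\|_\infty)\chi_1\|}.$$
This function is continuous and nonnegative. Let $\Lambda$ be the Fourier multiplier $|\xi|^{1+s}$.

**Lemma 2.** Almost surely, $\phi$ has regularity $s$, and $\Lambda\phi=\kappa(W+v)$ for some $\kappa>0$ and $v\in L^2$.

*Proof.* The second claim follows from (11), from $W\in H^{-2}$ and from $\Lambda\chi_1\in L^2$.

For the first, let $M_j:H\to L^2$ be convolution with $G$ followed by projection onto the frequencies $2^j\le|\xi|<2^{j+1}$, for $j\ge0$. By (10) and (11), its Hilbert–Schmidt and operator norms satisfy
$$\|M_j\|_{\rm HS}\lesssim2^{-js},\qquad\|M_j\|_{\rm op}\lesssim2^{-j(1+s)}.$$
The Gaussian quadratic form $\|M_jW\|^2$ has mean $\|M_j\|_{\rm HS}^2$ and variance at most $2\|M_j\|_{\rm op}^2\|M_j\|_{\rm HS}^2$. Thus $4^{js}\|M_jW\|^2$ has bounded mean and variance $O(4^{-j})$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely bounded in $j$. For $|t|\le1$ we conclude that
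$$\|T_t\psi-\psi\|^2\lesssim|t|^2+\sum_{j\ge0}\min(1,4^j|t|^2)\,4^{-js}\lesssim|t|^{2s}.$$
The smooth term in $\phi$ obeys the same bound. ∎

### C.2 Combinations of copies of the noise

Fix an integer $B'\ge2$. For $j\ge1$, $r=2^{-j}$ and $\gamma=(b,u)\in\Gamma_{B'}$, define $A_\gamma:H\to L^2$ by
$$A_\gamma f=\theta_r*U(\gamma)f.$$
Its integral kernel is $|u|\,\theta_r(y-\gamma x)$, for $x\in\Omega$ and $y\in\mathbb R^2$. Consequently, with constants depending on $B'$,
$$\|A_\gamma\|_{\rm op}\le1,\qquad\|A_\gamma\|_{\rm HS}\asymp2^j,\qquad\|A_\gamma-A_{\gamma'}\|_{\rm HS}\lesssim4^j|\gamma-\gamma'|.\tag{12}$$
These operators extend boundedly to $H^{-2}$. So $A_\gamma W=\sum w_lA_\gamma e_l$ is defined for all $\gamma$ on a single event of probability one, and it is continuous in $\gamma$.

The next two lemmas concern $A=\sum_{i=1}^na_iA_{\gamma_i}$, with $\gamma_i\in\Gamma_{B'}$.

**Lemma 3.** If $|\gamma_i-\gamma_k|\ge h\ge4r$ whenever $a_ia_k<0$, then
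$$\|A\|_{\rm HS}\ge\kappa r^{-1}\|a\|_2-Ch^{-1}\|a\|_1.$$

*Proof.* We have
$$\langle A_\gamma,A_{\gamma'}\rangle_{\rm HS}=|uu'|\int_\Omega(\theta_r*\theta_r)\big((u-u')x+b-b'\big)\,dx\ \ge0.$$
Suppose that $|\gamma-\gamma'|\ge h$. If $|u-u'|\ge h/2$, a change of variable bounds the integral by $|u-u'|^{-2}\le4h^{-2}$. Otherwise $|b-b'|>h/2$. The argument of $\theta_r*\theta_r$ then has modulus at least $3h/8>r$, and the integral vanishes.

Expand $\|A\|_{\rm HS}^2$ and drop the cross terms with coefficients of equal sign. This gives
$$\|A\|_{\rm HS}^2\ge\kappa^2r^{-2}\|a\|_2^2-C^2h^{-2}\|a\|_1^2,$$
which implies the claim. ∎

**Lemma 4.** Almost surely there is $j_0$ such that, for all $j\ge j_0$, all $n\le4^j$ and all choices of $a_i$ and $\gamma_i$,
$$\|AW\|\ge\tfrac12\|A\|_{\rm HS}-Cj^2\|a\|_1.$$

*Proof.* We use two published results. The first is the type 2 inequality for Schatten norms [12]. For independent uniform signs $\varepsilon_l$, with $C$ absolute,
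$$\mathbb E\Big\|\sum_l\varepsilon_lZ_l\Big\|_{S_{2j}}\le C\sqrt j\,\Big(\sum_l\|Z_l\|_{S_{2j}}^2\Big)^{1/2}.\tag{13}$$

The second is [9, Theorem 3.1], combined with Dudley's bound [9, (2.1)]. Let $\mathcal B$ be a set of matrices with operator norms at most $1$ and Hilbert–Schmidt norms at most $\tau$. Let $N(\mathcal B,t)$ be its covering number in operator norm, and suppose that $I\ge1$ bounds $\int_0^1\sqrt{\log N(\mathcal B,t)}\,dt$. For a standard Gaussian vector $w$ and $y>0$,
$$\mathbb P\Big(\sup_{A\in\mathcal B}\big|\|Aw\|^2-\|A\|_{\rm HS}^2\big|>CI(I+\tau)+y\Big)\le2\exp\Big(-\kappa\min\Big\{\frac{y^2}{(I+\tau)^2},\,y\Big\}\Big).\tag{14}$$
The constants are absolute, and allowing covering centres outside $\mathcal B$ only changes them.

Inequality (14) also holds for our operators. For a finite family, compress by finite-rank projections and pass to the limit; compression increases no norm or covering number. Then exhaust a countable dense set of parameters and use continuity.

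Let $\mathcal A_j$ be the set of operators $A$ with $n=4^j$ and $\|a\|_1\le1$. We bound its covering numbers in two ways. For $0<t\le1$, put $\ell(t)=j+\log(1/t)$. By (12), there is a set $\mathcal N\subset\Gamma_{B'}$ with $\log|\mathcal N|\lesssim\ell(t)$ such that each $A_\gamma$ is within $t/2$ of some $A_{\gamma'}$ with $\gamma'\in\mathcal N$. Taking also a $t/2$-net of the $\ell_1$ ball gives
$$\log N(\mathcal A_j,t)\lesssim4^j\ell(t).\tag{15}$$

The second bound uses Maurey's empirical method. Write $A=\mathbb EZ$, where $Z=\operatorname{sgn}(a_i)A_{\gamma_i}$ with probability $|a_i|$, and $Z=0$ otherwise. By (12),
$$\|A_\gamma\|_{S_{2j}}\le\|A_\gamma\|_{\rm op}^{1-1/j}\|A_\gamma\|_{\rm HS}^{1/j}\lesssim1.$$
For $m$ independent copies of $Z$, symmetrization and (13) give
$$\mathbb E\Big\|A-\frac1m\sum_{l=1}^mZ_l\Big\|_{\rm op}\lesssim\sqrt{j/m}.$$
So, for a suitable $m\asymp j/t^2$, some realization is within $t/2$ of $A$. Moving its parameters to $\mathcal N$ leaves at most $(2|\mathcal N|+1)^m$ possibilities. Hence
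$$\log N(\mathcal A_j,t)\lesssim j\,t^{-2}\ell(t).\tag{16}$$
Using (15) for $t\le2^{-j}$ and (16) for $t>2^{-j}$, we obtain
$$\int_0^1\sqrt{\log N(\mathcal A_j,t)}\,dt\lesssim\sqrt j+j^2\lesssim j^2.$$

Let $\tau=C_0j^2$, with $C_0$ a large constant. Apply (14) to $\mathcal B=\{A\in\mathcal A_j:\|A\|_{\rm HS}=\tau\}$ with $y=\tau^2/2$. Except with probability $2e^{-\kappa j^4}$, every $A\in\mathcal B$ satisfies $\|AW\|\ge\tau/2$. By the Borel–Cantelli lemma, this holds almost surely for all large $j$.

The set $\mathcal A_j$ is stable under multiplication by numbers in $[0,1]$. By scaling, $\|AW\|\ge\frac12\|A\|_{\rm HS}$ whenever $A\in\mathcal A_j$ and $\|A\|_{\rm HS}\ge\tau$. Thus $\|AW\|\ge\frac12(\|A\|_{\rm HS}-\tau)$ on all of $\mathcal A_j$. The lemma follows by homogeneity in $a$, padding with zero coefficients when $n<4^j$. ∎

We now fix one realization for which Lemma 2 holds and Lemma 4 holds for every integer $B'\ge2$.

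**Lemma 5.** Let $n\ge2$, and let $f=\sum_{i=1}^na_i\phi_{\gamma_i}$ have parameters in $\Gamma_{B'}$ and gap $h$. Then
$$\|f\|\gtrsim\Big(\frac{h}{\sqrt n\,\log^2(2n)}\Big)^s\|a\|_2.$$

*Proof.* We may assume $h>0$. We have $\Lambda U(b,u)=|u|^{-1-s}U(b,u)\Lambda$. Put $a_i'=|u_i|^{-1-s}a_i$, which has the sign of $a_i$ and comparable modulus. By Lemma 2,
$$\theta_r*\Lambda f=\kappa\sum_ia_i'A_{\gamma_i}W+\kappa\sum_ia_i'\,\theta_r*U(\gamma_i)v.$$
The left side has norm $O(r^{-1-s}\|f\|)$. The last sum has norm $O(\|a\|_1)$, and $\|a\|_1\le\sqrt n\|a\|_2$. If $j\ge j_0$, $n\le4^j$ and $r\le h/4$, Lemmas 3 and 4 give
$$r^{-1-s}\|f\|\ge\big(\kappa_12^j-C_1\sqrt n\,(h^{-1}+j^2)\big)\|a\|_2.\tag{17}$$

Put $X=h^{-1}\log^2(2n)\ge1$. For a constant $M\ge\max(4,2^{j_0})$, choose $j$ with
$$M\sqrt nX\le2^j<2M\sqrt nX.$$
The three conditions on $j$ hold. Also $h^{-1}+j^2\le CX\log^2M$, with $C$ absolute. If $M$ is large enough, independently of $n$ and $h$, the bracket in (17) is at least $\kappa_12^{j-1}$. Hence $\|f\|\gtrsim r^s\|a\|_2$, as claimed. ∎

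Lemma 5 with $n=2$ and arbitrary $B'$ shows that the stabilizer is trivial. Together with Lemma 1(b), Lemma 5 also gives the RLI statement of Theorem 3.

### C.3 Bound on the ratio

The next lemma is also used in Appendix D. Its second part is the closest-pair argument of [1, Appendix A].

**Lemma 6.** Let $\phi$ be any bounded generating function of regularity $s$. There is a compact set $\Gamma\subset\mathcal T$, independent of $K$, with the following properties.

(a) If $\eta\notin\Gamma$, then
$$\|U(\eta)p-q\|^2\ge\tfrac12(\|p\|^2+\|q\|^2)\ge\tfrac12d_a(p,q)^2.$$

(b) If $\eta\in\Gamma$, let $h$ be the minimum of $1$ and all $|\eta\gamma_i-\delta_j\sigma|$ with $\sigma\in\mathcal S_\phi$. Then
$$d_a(p,q)\le\|U(\eta)p-q\|+Ch^s\|c\|_1.$$

*Proof.* (a) The inner product $\langle U(b,u)\phi,\phi\rangle$ is at most $\min(|u|,|u|^{-1})\|\phi\|_{L^1}\|\phi\|_\infty$, and it vanishes for $|b|>1+|u|$. It therefore tends to zero outside compact sets. Nonnegativity and bounded support give $\|c\|_1\lesssim\|p\|_{L^1}\lesssim\|p\|$, and likewise $\|d\|_1\lesssim\|q\|$. Outside a large compact set we thus have $\langle U(\eta)p,q\rangle\le\frac12\|p\|\|q\|$, which gives the first inequality. The second follows from nonnegativity.

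(b) Choose $i,j,\sigma$ minimizing $|\eta\gamma_i-\delta_j\sigma|$. This distance is $O(h)$, since the parameters are bounded. Let $\tilde\eta=\delta_j\sigma\gamma_i^{-1}$. Right multiplication by $\gamma_i^{-1}\gamma_l$ is uniformly Lipschitz, so $|\tilde\eta\gamma_l-\eta\gamma_l|\lesssim h$ for every $l$. By Lemma 1(a), $\|U(\tilde\eta)p-U(\eta)p\|\lesssim h^s\|c\|_1$. Since $\tilde\eta$ is a candidate, the claim follows. ∎

For our random generating function, the number $h$ in Lemma 6(b) is the gap of $U(\eta)p-q$. When $\eta\in\Gamma$, the parameters of this combination lie in a fixed $\Gamma_{B'}$. Lemma 5 gives
$$h^s\|c\|_1\le\sqrt K\,h^s\|c\|_2\lesssim K^{(1+s)/2}\log^{2s}K\ \|U(\eta)p-q\|.$$
Lemma 6 now yields the upper bound on $R_K$. The lower bound is Theorem 1(b).

It remains to bound $\rho$. For $\eta\in\Gamma$ and $\gamma\in\mathcal T_d$, Lemmas 1 and 5 give
$$\|U(\eta)\phi_\gamma-\phi_\gamma\|\asymp|\eta\gamma-\gamma|^s\asymp|\eta-\mathbb I|^s.$$
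For $\eta\notin\Gamma$, this norm lies in $[1,2]$ by Lemma 6(a). Hence $\rho<\infty$. ∎

## Appendix D. Proof of Proposition 2

The lower bound is Theorem 1(b) with $s=1/2$. For the upper bound, take $\eta\in\Gamma$ and $h$ as in Lemma 6(b); we may assume $h>0$. Write $f=U(\eta)p-q=\sum a_i\phi_{\chi_i}$, with $a_1$ of largest modulus. Since $\|c\|_1\le K|a_1|$, it suffices by Lemma 6 to prove
$$\|f\|\gtrsim|a_1|\,h^{1/2}K^{-2}.\tag{18}$$
Replacing $f$ by $\pm U(\chi_1^{-1})f$, we may assume that $a_1>0$ and $\chi_1=\mathbb I$. The $\chi_i$ remain in a fixed compact set, and $\operatorname{dist}(\chi_i,\mathcal S_\phi)\gtrsim h$ whenever $a_i<0$.

Write the ellipse as $E=\{Q\le0\}$, where $Q(x)=|M(x-x_0)|^2-1$ and $M$ is an invertible real-linear map. Put
$$x(y,t)=x_0+yM^{-1}e^{\mathrm it},\qquad P_\chi(t)=Q(\chi^{-1}x(1,t)).$$
The trigonometric polynomial $P_\chi$ has degree at most two and depends smoothly on $\chi\in\mathcal T$. It vanishes identically exactly when $\chi\in\mathcal S_\phi$.

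The differential of $\chi\mapsto P_\chi$ at $\mathbb I$ is injective. Indeed, a nonzero element of its kernel would be a vector field tangent to $\partial E$, and it would generate a one-parameter subgroup of the finite group $\mathcal S_\phi$. As $P_{\chi\sigma}=P_\chi$ for $\sigma\in\mathcal S_\phi$, compactness gives
$$\|P_\chi\|_\infty\gtrsim\operatorname{dist}(\chi,\mathcal S_\phi).$$

Let $P$ be any nonzero trigonometric polynomial of degree at most two. Factoring $e^{2\mathrm it}P(t)$, with at most four roots $z_k$, gives
$$|P(t)|\ge\|P\|_\infty\prod_k\frac{|e^{\mathrm it}-z_k|}{1+|z_k|}.$$
Hence $\{t\in[0,2\pi]:|P(t)|\le\epsilon\|P\|_\infty\}$ has measure $O(\epsilon^{1/4})$.

Call an index $i$ *exceptional* if $a_i<0$ or $x_0\notin\chi_iE$. In either case $\|P_{\chi_i}\|_\infty\gtrsim h$. If $\partial(\chi_iE)$ meets the segment $\{x(y,t):|y-1|\le r\}$, with $r\le 1/2$, then $|P_{\chi_i}(t)|\lesssim r$. For an exceptional index, this happens on a set of $t$ of measure $O((r/h)^{1/4})$.

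Take $r=\kappa hK^{-4}$ with $\kappa$ small. On a set of $t$ of measure at least $\pi$, the segment then meets no exceptional boundary. Along such a segment, the exceptional terms of $f$ are constant. The other terms are nonincreasing in $y$, because their coefficients are positive and their ellipses contain $x_0$. The first term drops by $a_1|E|^{-1/2}$ at $y=1$. So $|f|\gtrsim a_1$ on one half of the segment. Integrating over these segments gives $\|f\|^2\gtrsim ra_1^2$, which is (18). ∎
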